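# Level-Spacing Distributions at the Edge of the Spectrum for General β

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\beta=2$, Tracy and Widom found a completely integrable Hamiltonian system governing the probability that a union of intervals at the edge of the spectrum contains a prescribed number of eigenvalues. We show that for every $\beta>0$, and any finite number $m$ of end-points, these probabilities are governed by the quantization of that system, with $2/\beta$ in the role of Planck's constant. They are special values of a joint distribution function depending on $m$ auxiliary variables. This function satisfies, in the sense of distributions, $m$ compatible linear equations, one for each end-point, and is determined by them together with boundary conditions. When $\beta$ is an even integer we eliminate the auxiliary variables. What remains is a linear system of rank at most $(\beta/2)^m$, with coefficients built from the Tracy–Widom functions, and an asymptotic condition which singles out the required solution.

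## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

In the Gaussian $\beta$-ensemble the eigenvalues $y_1,\dots,y_N$ have density proportional to $|\Delta(y)|^\beta\prod e^{-\beta y_i^2/4}$, where $\Delta$ is the Vandermonde product. We put
$$\kappa=\beta/2,\qquad c=(\kappa N)^{1/3},\qquad x_i=\kappa^{2/3}N^{1/6}(y_i-2\sqrt N).$$
The $x_i$ then have density proportional to
$$|\Delta(x)|^{2\kappa}\prod_i e^{-V(x_i)},\qquad V(x)=2cx+\frac{x^2}{2c}.\tag{1.1}$$
Ramírez, Rider and Virág [1] proved that the largest $x_i$ converge in law to the points $\zeta_n=-\kappa^{2/3}\Lambda_n$. Here $\Lambda_0<\Lambda_1<\cdots$ are the Dirichlet eigenvalues on $(0,\infty)$ of
$$-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}\,b'(x),\tag{1.2}$$
with $b$ a Brownian motion. Our subject is the joint law of the counts $\nu_j=\#\{n:\zeta_n>a_j\}$ for $a$ in the chamber $\mathbb A=\{a_1<\cdots<a_m\}$. It contains all level-spacing distributions for unions of intervals.

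For $\beta=2$ the generating function of the $\nu_j$ is a Fredholm determinant of the Airy kernel. Tracy and Widom [2] obtained for it an integrable system of P.D.E.'s in the $a_j$, the edge counterpart of the system of Jimbo, Miwa, Môri and Sato [3]. For one end-point it reduces to Painlevé II. They treated $\beta=1,4$ in [4].

The edge equations in the literature for other $\beta$ concern one end-point. Bloemendal and Virág [5] characterized the law of the largest eigenvalue, and then of the $n$th largest, by a linear P.D.E. with one auxiliary variable. Rumanov [6] recognized this as a quantum Painlevé II equation and found a Lax pair for even $\beta$; for $\beta=6$ see also [7]. Wang and Xu [8] have recently expressed the law of the largest eigenvalue, for all even $\beta\ge6$, through the Hastings–McLeod function and a linear system with $\beta/2$ components. At finite $N$ the Virasoro constraints of [9] hold for all $\beta$ and several intervals, but they involve infinitely many auxiliary variables.

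We shall extend the full system of [2] to all $\beta>0$, and reduce it to finite rank for even $\beta$.

Several ingredients have a history. Our operators are of confluent Knizhnik–Zamolodchikov type. It is known that such operators quantize isomonodromic systems and admit solutions given by Selberg-type integrals [10–12], and a link between $\beta$-ensembles and Garnier systems was proposed in [6]. The variables $z_j$ of Sec. III are Sklyanin's separated variables [13]. Equations for ratios of characteristic polynomials at the edge, with no gap imposed, appear in [14]. Rank two Riemann–Hilbert problems at the central charges corresponding to even $\beta$ are studied in [15].

### B. The System of Partial Differential Equations

For $w\in(-\infty,\infty]$ define $\zeta_n(w)$ as above, but with the boundary condition $f'(0)=\kappa^{-1/3}wf(0)$. The same Brownian motion is used for all $w$, and $\zeta_n(\infty)=\zeta_n$. Every $\theta\in\mathbb R$ is uniquely of the form $n\pi+\arctan w$, where $n\in\mathbb Z$ and $\arctan\infty=\pi/2$. Put $\zeta(\theta)=\zeta_n(w)$ if $n\ge0$, and $\zeta(\theta)=+\infty$ if $n<0$. We define
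$$F(a,\theta)=\mathbb P\big(\zeta(\theta_j)\le a_j,\ \ j=1,\dots,m\big).$$
By the minimax principle $F$ is nondecreasing in each of its $2m$ variables. At $\theta_j=(n_j+\frac12)\pi$ it equals $\mathbb P(\nu_1\le n_1,\dots,\nu_m\le n_m)$.

Write $w_j=\tan\theta_j$, $\partial_j=\partial/\partial w_j$, $\partial_+=\sum\partial_j$ and $\mathbf 1=(1,\dots,1)$. Let
$$G_j=(w_j^2-a_j)\,\partial_j-\partial_j\partial_+-\sum_{l\ne j}\frac{(w_j-w_l)^2}{a_j-a_l}\,\partial_j\partial_l.\tag{1.3}$$
The vector fields $\partial_j$, $w_j\partial_j$, $w_j^2\partial_j$ are smooth and periodic in $\theta_j$, so $G_j$ has smooth coefficients on all of $\mathbb R^m$.

**Theorem 1.** *Let $\beta>0$ and $m\ge1$.*

(a) *$F$ is continuous on $\mathbb A\times\mathbb R^m$ and satisfies, in the sense of distributions,*
$$\frac\beta2\,\frac{\partial F}{\partial a_j}=G_jF\qquad(j=1,\dots,m).\tag{1.4}$$

(b) *The system is completely integrable: the operators $\kappa\,\partial/\partial a_j-G_j$ commute.*

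(c) *For each $a\in\mathbb A$ the function $(x,\theta)\mapsto F(a+x\mathbf 1,\theta)$ is smooth. It is the only bounded smooth solution of the sum of the equations,*
$$\kappa\frac{\partial F}{\partial x}+\partial_+^2F+\sum_j(a_j+x-w_j^2)\,\partial_jF=0,\tag{1.5}$$
*which vanishes for $\min\theta_j\le-\pi/2$ and tends to $1$ as $x\to+\infty$, uniformly on $[0,\infty)^m$.*

The $G_j$ do not depend on $\beta$, and their symbols are the Hamiltonians of [2] (Sec. II D). For $m=1$, (1.4) is the equation of [5]. The sum (1.5) is the Kolmogorov equation of the diffusions of [1]. The main point of the theorem is that each end-point can be moved separately.

### C. The Finite System for Even β

Let $\sigma$ be the step function equal to $\sigma_0=1$ on $(-\infty,a_1)$ and to a constant $\sigma_j\in[0,1]$ on $(a_j,a_{j+1})$, where $a_{m+1}=\infty$. Put $\rho=1-\sigma$, $\lambda_j=\sigma_{j-1}-\sigma_j$, and
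$$D_\beta(a)=\mathbb E\prod_n\sigma(\zeta_n).$$
If $K$ is the Airy kernel, then $D_2=\det(I-K\rho)$. The functions in the Tracy–Widom system are
$$q_j=Q(a_j),\quad p_j=P(a_j),\quad u=\int {\rm Ai}\,Q\,\rho,\quad v=\int{\rm Ai}\,P\,\rho,$$
where $Q=(I-K\rho)^{-1}{\rm Ai}$ and $P=(I-K\rho)^{-1}{\rm Ai}'$.

Let $\beta=2k$ and $d=(2k-1)(m-1)+k-1$. Denote by $\mathcal P$ the finite-dimensional space of $m$-linear forms $\Phi(z)$ on $\mathbb C^2$ whose coefficients are polynomials of degree at most $d$ in each of $z_1,\dots,z_m$. In Sec. III D we construct, by polynomial division, matrices $\mathcal M_j$ and $\mathcal C$. Their entries are polynomials, depending only on $k$ and $m$, in the quantities $a_i$, $(a_i-a_l)^{-1}$, $\lambda_i$, $q_i$, $p_i$, $u$, $v$. Consider, for $\Phi:\mathbb A\to\mathcal P$, the system
$$k\,\frac{\partial\Phi}{\partial a_j}=\mathcal M_j\Phi\quad(j=1,\dots,m),\qquad\mathcal C\Phi=0.\tag{1.6}$$

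**Theorem 2.** *Let $\beta=2k$ with $k$ a positive integer, and fix $\sigma_1,\dots,\sigma_m\in[0,1]$.*

(a) *The solutions of (1.6) form a space of dimension at most $k^m$.*

(b) *Let $0<\alpha_1<\cdots<\alpha_m$, with the $\alpha_j^{3/2}$ linearly independent over $\mathbb Q$. The solutions satisfying*
$$\|\Phi\|\le\exp\Big(-\tfrac23\sum_j a_j^{3/2}+o(t^{3/2})\Big)\qquad(a=t\alpha,\ t\to\infty)$$
*form a space of dimension one. It is spanned by a solution for which*
$$\Phi(z)\big|_{z=a}=\Delta(a)^{2k-1}D_\beta(a)\,(-p_1,q_1)\otimes\cdots\otimes(-p_m,q_m).\tag{1.7}$$
*Together with $D_\beta(t\alpha)\to1$, this determines $D_\beta$.*

(c) *$D_\beta$ and all its partial derivatives span a space of dimension at most $k^m$ over the field $\mathbb K$ generated by $\mathbb C$ and the functions $a_j,q_j,p_j,u,v$.*

For $k=1$ the rank is one, in agreement with the formula of [2] for $d\log D_2$. We do not claim that the bound $k^m$ is always attained.

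## II. THE SYSTEM OF PARTIAL DIFFERENTIAL EQUATIONS

### A. The Equations for Finite N

Let $x_1>\cdots>x_N$ have the law (1.1). Independently, let $\gamma_1,\dots,\gamma_N$ be independent with density $\gamma^{\kappa-1}e^{-\gamma}/\Gamma(\kappa)$. On the open set $\Omega$ of such $(x,\gamma)$ the joint law is proportional to $e^{-U}d\nu$, where
$$d\nu=\prod_i\frac{dx_i\,d\gamma_i}{\gamma_i},\qquad U=\sum_i\big(V(x_i)+\gamma_i\big)-\kappa\log\Big(\Delta(x)^2\prod_i\gamma_i\Big).$$
The sublevel sets of $U$ are compact in $\Omega$. Define
$$M(z)=\sum_i\frac{\gamma_i}{z-x_i},\qquad W=M-c,\qquad\Theta(s)=\pi\,\#\{i:x_i>s\}+\arctan W(s),$$
with $W(x_i)=\infty$. The function $\Theta$ is smooth in $(s,x,\gamma)$ and decreasing in $s$, with total variation $N\pi$. Let $\mu_a^N$ be the law of $(\Theta(a_1),\dots,\Theta(a_m))$. Let $G_j^\dagger$ be the operator (1.3) with the sign of its first term reversed.

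**Lemma 1.** *If $\varphi(\theta)$ is smooth and bounded together with all its derivatives, then*
$$\kappa\frac{\partial}{\partial a_j}\int\varphi\,d\mu^N_a=\int\Big(G_j^\dagger+\frac1c\Big[a_jw_j\partial_j-\sum_lw_l\partial_l\partial_j\Big]\Big)\varphi\;d\mu_a^N.\tag{2.1}$$

*Proof.* Write $s=a_j$ and $r_i=(s-x_i)^{-1}$. Let $Z$ be the vector field given by
$$Zx_i=\gamma_ir_i,\qquad Z\gamma_i=\gamma_ir_i\Big(\gamma_ir_i-2M(s)+2\sum_{l\ne i}\frac{\gamma_l}{x_i-x_l}\Big).$$
Then
$$ZM(z)=\frac{(M(z)-M(s))^2}{s-z},\tag{2.2}$$
since both sides vanish at infinity and have the same principal parts in $z$. In particular $ZM(s)=0$, and letting $z\to\infty$ gives $Z\sum\gamma_i=-M(s)^2$.

The field $Z$ has zero divergence for $d\nu$, because
$$\partial_{x_i}(Zx_i)=\gamma_ir_i^2,\qquad \gamma_i\partial_{\gamma_i}(Z\gamma_i/\gamma_i)=-\gamma_ir_i^2.$$
Using $(r_i-r_l)/(x_i-x_l)=r_ir_l$ we find
$$Z\log\Big(\Delta^2\prod\gamma_i\Big)=2\sum_{i\ne l}\gamma_lr_lr_i+\sum_i\gamma_ir_i^2-2M(s)\sum_ir_i=M'(s).$$
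Also $Z\sum V(x_i)=(2c+s/c)M(s)-c^{-1}\sum\gamma_i$.

The field $S=\sum\gamma_i\partial_{\gamma_i}$ has zero divergence too, and $SM=M$, $SU=\sum\gamma_i-c^3$. Put $X=Z+S/c$ and $W_l=W(a_l)$. Then
$$XU=-\kappa W'(a_j)-W_j^2+a_j\Big(1+\frac{W_j}c\Big),\qquad XW_l=1+\frac{W_l}c+\frac{(W_j-W_l)^2}{a_j-a_l},\tag{2.3}$$
where the last term is absent for $l=j$.

Let $\psi$ be $\partial_j\varphi=\cos^2\theta_j\,\partial\varphi/\partial\theta_j$ evaluated at $\theta_l=\Theta(a_l)$. It vanishes to second order on the hyperplanes $x_i=s$, where $X$ has poles of order at most two. So $\psi X$ is smooth on $\Omega$, with divergence $X\psi$.

By (2.3), $X\psi$ is bounded, and $\psi XU$ differs by a bounded function from
$$-\kappa\psi W'(a_j)=-\kappa\,\frac{\partial}{\partial a_j}\varphi(\Theta(a_1),\dots,\Theta(a_m)).$$
This is $O(|\Theta'(a_j)|)$. It is therefore integrable for almost every $a_j$, since $\int|\Theta'(s)|\,ds=N\pi$.

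For such $a_j$, take $h\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. The field $h(U/n)e^{-U}\psi X$ has compact support, so its divergence has integral zero. The term containing $h'$ is $O(n^{-1}\mathbb E|\psi XU|)$. Letting $n\to\infty$ gives
$$\mathbb E\,[X\psi-\psi XU]=0.$$
By (2.3) this says that $\kappa\,\mathbb E[\psi W'(a_j)]$ is the right side of (2.1). Integrating in $a_j$ and using Fubini's theorem gives (2.1) in integrated form. Its right side is continuous in $a$, so it holds everywhere. ∎

### B. The Scaling Limit

We use two known results.

* The $y_i$ are the eigenvalues of a tridiagonal matrix. The squared first components of its normalized eigenvectors are independent of the $y_i$, and are distributed as $\gamma_i/\Gamma$ with $\Gamma=\sum\gamma_i$ [16].
* Add $\sqrt N(1-w/c)$ to the $(1,1)$ entry of this matrix, or nothing if $w=\infty$. The scaled largest eigenvalues then converge in law to the $\zeta_n(w)$, jointly for finitely many $n$ and $w$ [5, Theorem 1.5].

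For finite $w$ and large $N$, the scaled perturbed eigenvalues are the roots of $(1-w/c)c^2M(s)=\Gamma$. Equivalently $W(s)=w_N$, where
$$w_N=\frac{\Gamma-c^3+c^2w}{c^2-cw}.$$
Since $\Gamma$ has mean and variance $c^3$, we have $w_N\to w$ in probability. The eigenvalue with index $n$ is at most $s$ exactly when $\Theta(s)\le n\pi+\arctan w_N$. This is also true for $w=w_N=\infty$. Hence the distribution function $F_N(a,\theta)$ of $\mu_a^N$ satisfies, for every $\delta>0$,
$$F(a-\delta\mathbf 1,\theta-\delta\mathbf 1)\le\liminf F_N(a,\theta)\le\limsup F_N(a,\theta)\le F(a,\theta+\delta\mathbf 1).\tag{2.4}$$

Given $\vartheta\in C_c^\infty(\mathbb R^m)$, put $\varphi(\theta)=\int_{\theta'\ge\theta}\vartheta(\theta')\,d\theta'$, so that $\int\varphi\,d\mu_a^N=\int F_N\vartheta\,d\theta$. If $X_1$ is a vector field in one variable $\theta_l$, then replacing $\vartheta$ by the transpose $X_1^t\vartheta$ replaces $\varphi$ by $-X_1\varphi$. So Lemma 1 gives
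$$\kappa\frac\partial{\partial a_j}\int F_N\,\vartheta\,d\theta=\int F_N\,G_j^t\vartheta\,d\theta+O(1/c),\tag{2.5}$$
locally uniformly in $a$.

Fix $a$ and consider the slice $\{(a+x\mathbf 1,\theta)\}$. There $F$ is monotone in each variable, hence continuous almost everywhere. By (2.4), $F_N\to F$ almost everywhere on the slice. Summing (2.5) over $j$ shows that (1.5) holds there in the sense of distributions.

By Hörmander's theorem [17], every distribution solution of $(\partial_+^2+X_0)F=0$ is smooth if the Lie algebra generated by $\partial_+$ and $X_0$ spans each tangent space. To verify this, write $e[r]$, $h[r]$, $f[r]$ for $\sum_jr(a_j+x)w_j^i\partial_j$ with $i=0,1,2$, where $r(t)$ is a polynomial. Then $\partial_+=e[1]$ and $X_0=\kappa\partial_x+e[t]-f[1]$. We have
$$[e[1],X_0]=-2h[1],\quad[h[1],X_0]=-e[t]-f[1],\quad[h[1],e[t]+f[1]]=f[1]-e[t].$$
So the algebra contains $e[t]$ and $f[1]$. The relations
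$$[e[r],f[s]]=2h[rs],\qquad [e[r],h[s]]=e[rs],\qquad [h[r],f[s]]=f[rs]$$
then give all $e[r]$ and $f[r]$. The $a_j$ are distinct, so at each point these span all the vectors $(1+w_j^2)\partial_j=\partial/\partial\theta_j$. Together with $X_0$ they span the tangent space.

A monotone function which agrees almost everywhere with a continuous one agrees with it everywhere. So $F$ is smooth on every slice, and monotonicity then makes it jointly continuous. By (2.4), $F_N\to F$ everywhere, and (2.5) gives (1.4). This proves Theorem 1(a).

It also follows that $\mu_a^N$ converges weakly to the probability measure $\mu_a$ with distribution function $F(a,\cdot)$. This measure is weakly continuous in $a$ and gives no mass to hyperplanes $\theta_j={\rm const}$. For $\varphi$ as in Lemma 1,
$$\kappa\frac\partial{\partial a_j}\int\varphi\,d\mu_a=\int G_j^\dagger\varphi\,d\mu_a.\tag{2.6}$$

### C. Uniqueness

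In our scaling the Riccati diffusions of (1.2) are
$$dw_j(x)=\kappa^{-1}\big(a_j+x-w_j(x)^2\big)\,dx+\sqrt{2/\kappa}\;db,\qquad w_j(0)=w_j.$$
All are driven by the same, rescaled, Brownian motion, and each is restarted at $+\infty$ when it explodes to $-\infty$. We use the following facts from [1] and [5, Theorem 1.7 and Sec. 4]. Almost surely the number $e_j$ of explosions equals $\#\{n:\zeta_n(w_j)>a_j\}$, and after its last explosion $w_j(x)\to+\infty$.

Lift the paths continuously, starting from $\theta_j=n_j\pi+\arctan w_j$. We get a diffusion $\theta(x)$ on $\mathbb R^m$ whose backward equation is (1.5). Moreover $\theta_j(x)$ tends to $(n_j-e_j+\frac12)\pi$ from below.

Let $\tilde F$ be any solution as in Theorem 1(c). By Itô's formula $\tilde F(x,\theta(x))$ is a bounded martingale. It tends to $1$ if $e_j\le n_j$ for all $j$, and otherwise is eventually $0$. Hence $\tilde F(0,\theta)=F(a,\theta)$, and the same argument applies at any initial $x$.

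$F$ itself satisfies the boundary conditions, because $F(a+x\mathbf 1,\theta)\ge\mathbb P(\zeta_0(0)\le a_1+x)$ on $[0,\infty)^m$. This proves Theorem 1(c).

### D. Hamiltonian Structure

Put $\xi_j=\lambda_jq_j^2$ and $w_j=p_j/q_j-u$. The formula of [2] for the resolvent kernel on the diagonal, and the first integral $u^2-2v=\sum\xi_l$ found there, give
$$\frac{\partial\log D_2}{\partial a_j}=(w_j^2-a_j)\xi_j-\xi_j\sum_l\xi_l-\sum_{l\ne j}\frac{(w_j-w_l)^2}{a_j-a_l}\,\xi_j\xi_l.$$
These are the Tracy–Widom Hamiltonians. Replacing $\xi_j$ by $\partial_j$ gives (1.3).

To prove Theorem 1(b), write
$$-G_j=H_j+\sum_{l\ne j}\frac{\Omega_{jl}}{a_j-a_l},\qquad H_j=(a_j-w_j^2)\partial_j+\partial_j\partial_+,\qquad\Omega_{jl}=(w_j-w_l)^2\partial_j\partial_l.$$
Clearly $\partial G_j/\partial a_l=\partial G_l/\partial a_j$, so it suffices to show that $[G_1,G_2]=0$.

The operator $\Omega_{jl}$ commutes with $w_j^i\partial_j+w_l^i\partial_l$ for $i=0,1,2$. Hence it commutes with $\Omega_{jr}+\Omega_{lr}$ and with $H_r$ for $r\ne j,l$. The first of these facts implies, by partial fractions, that the sums $\sum_l\Omega_{jl}/(a_j-a_l)$ commute with one another. Therefore
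$$[G_1,G_2]=[H_1,H_2]+\frac{[\Omega_{12},H_1+H_2]}{a_1-a_2}.$$
The first term is $2(w_1-w_2)\partial_1\partial_2$. The operator $H_1+H_2-(a_1-a_2)\partial_1$ commutes with $\Omega_{12}$, so the second term is $[\Omega_{12},\partial_1]=-2(w_1-w_2)\partial_1\partial_2$. This completes the proof of Theorem 1.

## III. THE FINITE SYSTEM FOR EVEN β

From now on $\kappa=k$ is an integer. For $\theta_j=n_j\pi+\arctan w_j$ let $\hat\sigma(\theta)=\prod\sigma_j^{n_j-n_{j+1}}$ if $n_1\ge\cdots\ge n_m\ge n_{m+1}=0$, and let $\hat\sigma=0$ otherwise. For imaginary $\eta_1,\dots,\eta_m$ define
$$\chi(\eta;a)=\int\hat\sigma(\theta)\,e^{-\sum\eta_jw_j}\,d\mu_a.$$
This function is continuous, with $|\chi|\le1$ and $\chi(0;a)=D_\beta(a)$. It is the pointwise limit of the functions $\chi_N$ formed in the same way from $\mu_a^N$.

If the integrand is integrated against a test function in $\eta$, the result vanishes to infinite order at $w_j=\infty$. It is therefore an admissible $\varphi$ in (2.6). With $d_j=\partial/\partial\eta_j$ we obtain, weakly in $\eta$,
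$$k\frac{\partial\chi}{\partial a_j}=\hat G_j\chi,\qquad\hat G_j=\eta_j\Big(d_j^2-a_j-\sum_l\eta_l-\sum_{l\ne j}\frac{\eta_l\,(d_j-d_l)^2}{a_j-a_l}\Big).\tag{3.1}$$

Put $T(x)=\prod(x-a_j)$ and define $z_1,\dots,z_m$ by
$$\prod_j(x-z_j)=T(x)\Big(1-\sum_j\frac{\eta_j}{x-a_j}\Big).\tag{3.2}$$
Let $\delta$ be a sufficiently small fixed multiple of $\min(a_{j+1}-a_j)$, or $\delta=1$ if $m=1$. For $|\eta_j|<\delta$ the roots can be labelled holomorphically so that $z_j-a_j=\eta_j(1+O(|\eta|/\delta))$. They lie in the upper half-plane when $\eta\in i(0,\delta)^m$.

### A. The Linear Problem for β = 2

Introduce the columns $f=(Q,P)^t$, $f_0=({\rm Ai},{\rm Ai}')^t$ and the rows $g=(P,-Q)$, $g_0=({\rm Ai}',-{\rm Ai})$. According to [2, Sec. II], the symmetric kernel of $(I-K\rho)^{-1}K$ is $R(x,y)=g(y)f(x)/(x-y)$, and
$$\frac{\partial f}{\partial z}=B(z)f,\qquad\frac{\partial f}{\partial a_j}=-\frac{B_j}{z-a_j}f,\tag{3.3}$$
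where
$$B(z)=\begin{pmatrix}-u&1\\ z-2v&u\end{pmatrix}+\sum_j\frac{B_j}{z-a_j},\qquad B_j=\lambda_jf(a_j)g(a_j).$$
Moreover $\partial u/\partial a_j=-\lambda_jq_j^2$ and $\partial v/\partial a_j=-\lambda_jp_jq_j$. (The derivation in [2] is written for $\rho$ a multiple of a characteristic function, but uses only $\rho'=\sum\lambda_j\delta_{a_j}$. See also [18].) In particular $q_j,p_j,u,v$ are real analytic on $\mathbb A$, and $\mathbb K$ is closed under differentiation.

We need a second solution of (3.3). Following [19], put
$$Y(z)=I+\int\frac{f(y)g_0(y)\rho(y)}{z-y}\,dy\qquad({\rm Im}\,z>0),$$
so that $f=Yf_0$. Let $\tilde A=\pi({\rm Bi}-i\,{\rm Ai})$, $\tilde f_0=(\tilde A,\tilde A')^t$ and $\tilde f=Y\tilde f_0$.

To check that $\tilde f$ satisfies (3.3), let $B^0=\left(\begin{smallmatrix}0&1\\z&0\end{smallmatrix}\right)$, $E=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ and $Y_1=\int fg_0\rho$. We integrate by parts and use $g_0'=-g_0B^0$ and $\int R(a_j,y)g_0(y)\rho(y)\,dy=g(a_j)-g_0(a_j)$. This gives
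$$Y'=\sum_j\frac{B_j}{z-a_j}+B(Y-I)-(Y-I)B^0-[E,Y_1].$$
Since $-[E,Y_1]=\left(\begin{smallmatrix}-u&0\\-2v&u\end{smallmatrix}\right)$, the right side is $BY-YB^0$. The same integral identity and partial fractions give $\partial Y/\partial a_j=-B_jY/(z-a_j)$. These two equations are what is required.

Two consequences will be used. First, $Y=I+O(1/z)$ as $z\to i\infty$, so the ratio of the second component of $\tilde f$ to the first is asymptotic to $\sqrt z$. The components are thus linearly independent over the rational functions. Second, $\det Y=1$, so $\det(f,\tilde f)=1$. Since $\tilde f$ grows at most logarithmically at $a_j$,
$$(-p_j,q_j)\,\tilde f(z)\to1\qquad(z\to a_j\text{ nontangentially}).\tag{3.4}$$

### B. The Integral for Finite N

Let $\omega=\sigma e^{-V}$. Integrating out the $\gamma_i$ and using (3.2), we find that $\chi_N$ is a factor independent of $\eta$, times $e^{c\sum z_j}$, times
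$$I(z)=\int_{\mathbb R^N}\Delta(x)^{2k}\prod_i\frac{T(x_i)^k\,\omega(x_i)}{\prod_j(x_i-z_j)^k}\,dx.$$
Let $\pi_r$ be the monic orthogonal polynomials for $\omega$, and put $h_r(z)=\int\pi_r(x)\omega(x)(z-x)^{-1}dx$. With $n=kN=c^3$, write $\boldsymbol\pi=(\pi_n,\pi_{n-1})^t$ and $\mathbf h=(h_n,h_{n-1})^t$.

**Lemma 2.** *There is $\Phi_N\in\mathcal P$ such that*
$$I(z)=\Delta(z)^{1-2k}\,\Phi_N(z)[\mathbf h(z_1),\dots,\mathbf h(z_m)].$$
*The form $\Phi_N(z)$ vanishes when $z_j=a_j$ and its $j$th argument is $\boldsymbol\pi(a_j)$.*

*Proof.* Write $C=h_0$. Integration by parts shows that $C'+V'C$ is rational, with poles only at the $a_j$. By partial fractions, the functional
$$L(\phi)=\int\frac{\phi(x)\,T(x)^k\omega(x)}{\prod_j(x-z_j)^k}\,dx$$
on polynomials therefore has the form $L_0+\sum_jC(z_j)L_j$. Here $L_0(\phi)$ is rational in $z$, with poles only on $z_j=z_l$ and $z_j=a_l$, and
$$L_j(\phi)=-e^{V(z_j)}\operatorname*{Res}_{x=z_j}\frac{e^{-V(x)}\phi(x)T(x)^k}{\prod_l(x-z_l)^k}.$$

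We have $I=L^{\otimes N}(\Delta^{2k})$. Since $L_j$ involves at most $k-1$ derivatives at $z_j$, the functional $L_j\otimes L_j$ annihilates all multiples of $(x_1-x_2)^{2k}$. Hence $I$ has degree at most one in each $C(z_j)$, with rational coefficients.

Each $h_r-\pi_rC$ is a polynomial, and $\det(\boldsymbol\pi,\mathbf h)$ is a nonzero constant. So $I$ has the stated form, with $\Phi_N$ rational in $z$. This $\Phi_N$ is unique, since $C$ is not rational in the upper half-plane: its boundary values have imaginary part $-\pi\omega$.

Now fix distinct nonreal $z_2,\dots,z_m$ and put $\Pi=\prod_{l\ge2}(z_1-z_l)^{2k-1}$. The coefficient of $C(z_1)$ in $I$ is
$$I^+=N\,(L_1\otimes L^{\otimes(N-1)})(\Delta^{2k}).$$
Applying $L_1$ in the variable $x_1$ leaves the factor $T(z_1)\prod_{i\ge2}(z_1-x_i)^{k+1}$, which cancels the denominators $(x_i-z_1)^k$. So $\Pi I^+$ is a polynomial in $z_1$, divisible by $T(z_1)$. Each of the $k-1$ differentiations raises the degree by at most one, since $V'$ is linear. Counting degrees gives $I^+=O(z_1^{n+k-1})$.

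Write $I=r(z_1)\mathbf h(z_1)$ with $r$ a rational row. Then $I^+=r\boldsymbol\pi$, so
$$r=(I^+,I)\,(\boldsymbol\pi,\mathbf h)^{-1}.$$
This shows that $\Pi r$ has no nonreal poles. As $z_1\to a_l$ vertically, $I$ stays bounded because $|x-a_l|\le|x-z_1|$, and $\mathbf h$ grows at most logarithmically. So $r$ has no pole at $a_l$. As $z_1\to i\infty$ we have $I=O(z_1^{-n})$, $h_{n-1}=O(z_1^{-n})$ and $h_n=O(z_1^{-n-1})$, whence $r=O(z_1^{k-1})$.

Thus $\Pi r$ is a polynomial in $z_1$ of degree at most $d$. By uniqueness the same is true of every coefficient of $\Phi_N$, and by symmetry it is true in each variable. So $\Phi_N\in\mathcal P$. The last assertion follows from the factor $T$ in $I^+$. ∎

### C. Passage to the Limit

**Lemma 3.** *There is a $C^1$ function $\Phi:\mathbb A\to\mathcal P$ such that, for $\eta\in i(0,\delta)^m$,*
$$\chi=\Delta(z)^{1-2k}\,\Phi(z)[\tilde f(z_1),\dots,\tilde f(z_m)].\tag{3.5}$$
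*It satisfies (1.7), and*
$$\Phi(z)\text{ vanishes when }z_j=a_j\text{ and its }j\text{th argument is }f(a_j).\tag{3.6}$$

*Proof.* Let $\phi_r$ be the orthonormal Hermite functions for the weight $e^{-V}$, and let $K_n$ be the projection onto the span of $\phi_0,\dots,\phi_{n-1}$. The components of
$$f_{0,n}(x)=\frac{C_n\,e^{x^2/4c}}{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}\binom1{-\tau}\Big(1+\frac\tau c\Big)^{n-1}e^{-c^2\tau+c\tau^2/2-\tau x}\,d\tau\tag{3.7}$$
form a basis of the span of $\phi_{n-1},\phi_n$. Form $g_{0,n}$ from $f_{0,n}$ as $g_0$ was formed from $f_0$. Choose $C_n$ so that the Christoffel–Darboux formula reads $K_n(x,y)=g_{0,n}(y)f_{0,n}(x)/(x-y)$.

By the Plancherel–Rotach asymptotics we may take $C_n\to1$, and then $f_{0,n}\to f_0$ and $K_n\to K$ pointwise. On $[a_1,\infty)$ there are uniform bounds $O(e^{-x/2})$ and $O(e^{-(x+y)/2})$ respectively; see, e.g., [20].

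Define
$$\mathcal T\phi(z)=e^{V(z)/2}\int\frac{\phi(x)e^{-V(x)/2}}{z-x}\,dx\qquad({\rm Im}\,z>0).$$
By Fourier transformation, $\mathcal Tf_{0,n}$ is given by (3.7) without the divisor $2\pi i$, the path now running from $-c$ through $0$ to $\infty e^{-i\pi/3}$. By dominated convergence it tends to
$$\int_{-\infty}^{\infty e^{-i\pi/3}}\binom1{-\tau}e^{\tau^3/3-\tau z}d\tau=\tilde f_0(z).$$

Put $f_n=(I-K_n\rho)^{-1}f_{0,n}$. Then $f_n\to f$ pointwise and in $L^2(a_1,\infty)$. The components of $e^{V/2}f_n$ are linearly independent polynomials of degree at most $n$. Since $K_n$ is a projection, $K_n(\sigma f_n)=K_nf_{0,n}$, so $\sigma f_n$ is orthogonal to $\phi_0,\dots,\phi_{n-2}$. Hence there is an invertible constant matrix $J_n$ with
$$f_n=e^{-V/2}J_n\boldsymbol\pi,\qquad\tilde f_n:=\mathcal T(\sigma f_n)=e^{V/2}J_n\mathbf h.$$

Next, $\sigma f_n=f_{0,n}+K_n\rho f_n-\rho f_n$, and
$$\mathcal T[K_n(\cdot,y)](z)=\frac{g_{0,n}(y)\,\mathcal Tf_{0,n}(z)+e^{(V(z)-V(y))/2}}{z-y}.$$
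The contribution of the last term cancels $\mathcal T(\rho f_n)$. Therefore
$$\tilde f_n(z)=\Big(I+\int\frac{f_n(y)g_{0,n}(y)\rho(y)}{z-y}\,dy\Big)\mathcal Tf_{0,n}(z)\longrightarrow\tilde f(z).$$

Lemma 2 now reads
$$e^{\sum z_j^2/4c}\,\chi_N=\Delta(z)^{1-2k}\,\tilde\Phi_N(z)[\tilde f_n(z_1),\dots,\tilde f_n(z_m)],$$
where $\tilde\Phi_N\in\mathcal P$ satisfies (3.6) with $f_n$ in place of $f$.

The right side of (3.5) determines $\Phi$. Indeed, $i(0,\delta)^m$ is a set of uniqueness for holomorphic functions, and the components of $\tilde f$ are independent over the rational functions. Since $\mathcal P$ has finite dimension, evaluation at finitely many suitable points $\eta$ is an isomorphism. The corresponding maps for $\tilde f_n$ converge to it, and $\chi_N\to\chi$. So $\tilde\Phi_N$ converges, and its limit satisfies (3.5) and (3.6).

We may equally recover $\Phi$ from the integrals of $\chi$ against finitely many test functions. These are $C^1$ in $a$ by (2.6), and hence so is $\Phi$.

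Finally, $f(a_j)\ne0$ by (3.4). So (3.6) makes $\Phi(z)|_{z=a}$ a multiple of $\bigotimes_j(-p_j,q_j)$. Take $\eta=i\epsilon\mathbf 1$ in (3.5) and let $\epsilon\to0$. Replacing $\Phi(z)$ by its value at $z=a$ costs $O(\epsilon|\log\epsilon|^m)$, and (3.4) gives (1.7). ∎

### D. Derivation of the Equations

For any $\Phi:\mathbb A\to\mathcal P$ let $\chi_\Phi$ denote the right side of (3.5). By (3.2), the $\eta_j$ and the derivatives of $z$ with respect to $\eta$ and $a$ are rational in $z$ and $a$. The chain rule and (3.3) give an identity
$$\Big(k\frac\partial{\partial a_j}-\hat G_j\Big)\chi_\Phi=\Delta(z)^{1-2k}\Big(k\frac{\partial\Phi}{\partial a_j}-\mathcal L_j\Phi\Big)[\tilde f(z_1),\dots,\tilde f(z_m)].\tag{3.8}$$
The derivative is taken at fixed $\eta$ on the left and at fixed $z$ on the right. The identity holds with any solution of (3.3) in place of $\tilde f$.

The form $\mathcal L_j\Phi$ is linear in $\Phi$ and rational in $z$. Its denominator $\mathcal D$ may be taken to be a power of $\Delta(z)\prod T(z_l)$. The coefficients of its numerator are polynomials in the $a_i$, $(a_i-a_l)^{-1}$, $u$, $v$ and the entries of the $B_i$.

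In lexicographic order the leading coefficient of $\mathcal D$ is $\pm1$. Divide the numerator by $\mathcal D$, and let $\mathcal M_j\Phi$ be the part of the quotient which has degree at most $d$ in each variable. Let $\mathcal C\Phi=0$ stand for (3.6) together with the vanishing, for each $j$, of the remainder and of the rest of the quotient.

Then (1.6) is equivalent to (3.6) and the equations $k\,\partial\Phi/\partial a_j=\mathcal L_j\Phi$. By (3.1) and the independence of the components of $\tilde f$, the function $\Phi$ of Lemma 3 is a solution.

### E. The Ordinary Differential Equations

As an illustration and a check, take $m=1$, $a_1=s$ and $\sigma_1=1-\lambda$ with $0<\lambda\le1$. Then $q=\sqrt\lambda\,q_1$ satisfies $q''=sq+2q^3$, and $u=(\log D_2)'$. If $\tilde f=(\tilde Q,\tilde P)^t$, write
$$\sqrt\lambda\,\chi=\sum_{l\ge0}\big(r_l\,\tilde Q+t_l\,(\tilde P-u\tilde Q)\big)\eta^l,\qquad (r_0,t_0)=D_\beta\,(-q',q).$$
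With $e_l=qr_l+q't_l$, comparison of powers of $\eta$ in (3.1) gives $kD_\beta'-uD_\beta=-e_1$ and, for $l\ge1$,
$$kr_l'-ur_l=(2l-1-k)t_{l-1}+\big((2l-k)s+2(l-k)q^2\big)t_l+l(l+1)r_{l+1}+(2l+1)q'e_{l+1},$$
$$kt_l'-ut_l=(2l-k)r_l+l(l+1)t_{l+1}-(2l+1)q\,e_{l+1}.$$
The first terms on the right force the finite sequence $r_0,t_0,r_1,t_1,\dots$ to stop after $k+1$ members.

For $k=1$ we recover $D_2'=uD_2$. For $k=2$ the equations are $2D_4'-uD_4=-qr_1$ and $2r_1'-ur_1=-qD_4$. They are solved by $D_4=\sqrt{D_2}\,\cosh\frac12\int_s^\infty q$, as in [4]. For larger $k$ and $\lambda=1$, systems of this size appear in [6, 8].

## IV. ASYMPTOTICS

To finish the proof of Theorem 2 we determine how fast a solution of (1.6) can grow on the ray $a=t\alpha$. We shall compute the rate in two ways and compare the answers.

### A. A Change of Coordinates

Fix a sign $\varepsilon=\pm1$, and put $A_+=\tilde A$, $A_-={\rm Ai}$. For $\Phi\in\mathcal P$ let $\chi^\varepsilon_\Phi$ be the right side of (3.5) with $(A_\varepsilon,A_\varepsilon')^t$ in place of $\tilde f$. In the variables $y_j=\sqrt{a_j}\,\eta_j$ define
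$$\Psi(y)=\Delta(a)^{2k-1}\,e^{-\varepsilon\sum y_j}\,\chi_\Phi^\varepsilon.$$
Let $b(y)$ be the part of the Taylor series of $\Psi$ at $0$ which has degree at most $2d+1$ in each variable.

**Lemma 4.** *As $t\to\infty$, uniformly for $\Phi\in\mathcal P\setminus\{0\}$ and $|y_j|\le2$,*
$$\Psi(y)=b(y)+o(\|b\|),\qquad\log\frac{\|b\|}{\|\Phi\|\prod_j|A_\varepsilon(a_j)|}=O(\log t).$$

*Proof.* Consider the $2d+2$ functions $z^l$ and $\varepsilon z^lA_\varepsilon'(z)/A_\varepsilon(z)$, $0\le l\le d$, and put $z=a_j(1+X)$. After division by powers of $\sqrt{a_j}$ they converge uniformly on $|X|\le\frac12$ to the functions $(1+X)^{l/2}$, $0\le l\le2d+1$. These limits have nonzero Wronskian at $X=0$.

So the span has a basis of the form $X^l+O(X^{2d+2})$, $0\le l\le 2d+1$, uniformly in large $t$. In the variable $\hat y_j=\sqrt{a_j}(z-a_j)=a_j^{3/2}X$ it therefore has a basis $\hat y_j^{\,l}+o(1)$, uniformly on compact sets. The change of basis and its inverse are bounded by powers of $t$.

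Take tensor products of these bases. For bounded $y$ we have
$$\hat y_j=y_j+o(1),\qquad\frac{\Delta(z)}{\Delta(a)}\to1,\qquad\frac{A_\varepsilon(z_j)e^{-\varepsilon y_j}}{A_\varepsilon(a_j)}\to1.$$
This gives both assertions for some polynomial $\hat b$ in place of $b$. Cauchy's formula then gives $b=\hat b+o(\|\hat b\|)$. ∎

### B. The Growth Rates

On the ray, $u$, $v$ and the $B_j$ are $O(e^{-t})$. Setting them equal to zero turns $\mathcal L_j$ into an operator $\mathcal L_j^0$, and turns (3.3) into the Airy equation.

Let $\Phi\ne0$ solve (1.6). By (3.8), $(k\,\partial/\partial a_j-\hat G_j)\chi^\varepsilon_\Phi$ is formed from $(\mathcal L_j-\mathcal L_j^0)\Phi$. On the torus $|y_j|=1$ all denominators are bounded below by powers of $t$. So by Lemma 4 this term contributes $o(\|b\|)$ there.

In the variables $y$,
$$\hat G_j=\sqrt{a_j}\;y_j\Big(\frac{\partial^2}{\partial y_j^2}-1\Big)+O(1/t),$$
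where the error is a second-order operator with coefficients of that size. Differentiating in $t$ at fixed $y$, rather than fixed $\eta$, adds another such error. Put $\tau=4t^{3/2}/(3k)$. Computing Taylor coefficients by integration over the torus, and using Lemma 4, we obtain
$$\frac{db}{d\tau}=\big(\mathcal N_\varepsilon+\mathcal E(\tau)\big)b,\qquad\mathcal N_\varepsilon=\sum_j\alpha_j^{3/2}\,y_j\Big(\frac12\frac{\partial^2}{\partial y_j^2}+\varepsilon\frac\partial{\partial y_j}\Big),\tag{4.1}$$
where $\mathcal E(\tau)$ is a continuous matrix tending to zero.

The operator $\mathcal N_\varepsilon$ is triangular in the monomial basis. Its eigenvalues are $\varepsilon\sum l_j\alpha_j^{3/2}$, $0\le l_j\le2d+1$, and the corresponding eigenvectors have leading monomials $\prod y_j^{l_j}$. By the assumption on $\alpha$, the eigenvalues are distinct.

We now use Perron's theorem [21, Ch. X, Sec. 11]. If a constant matrix has distinct real eigenvalues and $\mathcal E\to0$, the perturbed system has a fundamental set of solutions indexed by these eigenvalues. For each of them $\tau^{-1}\log\|b\|$ tends to the eigenvalue, and the direction of $b$ tends to that of the eigenvector.

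Since $\log|A_\varepsilon(a_j)|=\varepsilon\frac k2\alpha_j^{3/2}\tau+O(\log t)$, there are integers $l_j^\varepsilon\ge0$ such that
$$\lim_{\tau\to\infty}\frac{\log\|\Phi\|}\tau=\varepsilon\sum_j\Big(l_j^\varepsilon-\frac k2\Big)\alpha_j^{3/2}.\tag{4.2}$$
The left side does not depend on $\varepsilon$. By rational independence,
$$l_j^++l_j^-=k\qquad(j=1,\dots,m).$$

Next we use (3.6). For $y>0$,
$$0\le K(a_j,y)=\int_0^\infty{\rm Ai}(a_j+s){\rm Ai}(y+s)\,ds\le{\rm Ai}(a_j)\int_y^\infty{\rm Ai}(s)\,ds.$$
It follows that $f(a_j)=f_0(a_j)+O(e^{-t}){\rm Ai}(a_j)$. Hence for $\varepsilon=-1$ we have $\Psi=o(\|b\|)$ on $y_j=0$. The limiting eigenvector vanishes on this hyperplane, so $l_j^-\ge1$.

Therefore $0\le l_j^+\le k-1$, and the limit (4.2) takes at most $k^m$ values. By Perron's theorem a space of solutions of dimension $r$ exhibits $r$ distinct limits. A solution on $\mathbb A$ is determined by its value at one point, so this proves Theorem 2(a).

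### C. The Required Solution

The smallest possible value of (4.2) corresponds to $l^+=0$, and this is the rate in Theorem 2(b). So the solutions satisfying that estimate form a space of dimension at most one.

The solution of Lemma 3 is nonzero, since $D_\beta(t\alpha)\ge\mathbb P(\zeta_0\le t\alpha_1)\to1$. We show that it has $l^+=0$. For $y\in i[1,2]^m$ the imaginary part of $z_j$ is of order $t^{-1/2}$, so $Y(z_j)=I+O(e^{-t})$. With $\varepsilon=+1$, (3.5) and Lemma 4 give
$$b(y)=\Delta(a)^{2k-1}e^{-\sum y_j}\chi+o(\|b\|)$$
on this set. The maximum modulus over the set is a norm on the polynomials $b$, and $|\chi|\le1$. So $\|b\|$ grows at most like a power of $t$, which forces $l^+=0$. This proves Theorem 2(b).

It remains to prove (c). On row vectors over $\mathbb K$ define $\nabla_jr=k\,\partial r/\partial a_j+r\mathcal M_j$. Let $\mathcal R$ be the smallest $\mathbb K$-subspace which is stable under all $\nabla_j$ and contains the rows of $\mathcal C$ and the images of the $\mathbb K$-linear maps $[\nabla_i,\nabla_j]$. Every element of $\mathcal R$ annihilates every solution of (1.6).

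On the quotient by $\mathcal R$ the $\nabla_j$ commute. If this quotient has dimension $r$, Frobenius' theorem gives $r$ independent solutions of (1.6) near a generic point of $\mathbb A$. They extend to all of $\mathbb A$, since $\mathbb A$ is convex and $\mathcal M_j$, $\mathcal C$ are real analytic there. By part (a), $r\le k^m$.

By (1.7), $D_\beta$ is the product of a row over $\mathbb K$ with $\Phi$. By (1.6), so is each of its derivatives. They therefore span a space of dimension at most $r$, and the proof of Theorem 2 is complete.
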